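\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\renewcommand\vec[1]{\mathbf{#1}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\x}{\vec x}
\newcommand{\z}{\vec z}
\newcommand{\bu}{\vec u}
\newcommand{\bv}{\vec v}
\newcommand{\bw}{\vec w}
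\newcommand{\one}{\mathbf{1}}

\title{The Exact Sample--Accuracy Tradeoff\\ in Testable Learning of Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the approximation ratio of efficient testable learning under the Gaussian distribution trades off against the exponent of the dimension $d$ in the sample size. The answer covers every affine-invariant class of functions of a constant number of linear forms. Each such class has a sequence $R_1\ge R_2\ge\cdots$, defined by a moment problem in constant dimension. For any $R>R_m$, a polynomial-time algorithm that is not told the class achieves error $R\cdot\opt+\eps$ from $\widetilde O(d^m)\poly(1/\eps)$ samples. For any $R<R_m$, low-degree tests need $\widetilde\Omega(d^{m+1})$ samples, and statistical query algorithms need the corresponding accuracy.

We deduce a dichotomy: according to a simple geometric criterion, a class either has a testable approximation scheme or is hard to learn testably even weakly and without noise. For halfspaces we compute the whole sequence. The optimal ratio is $3$ with $d^2$ samples, $15/7$ with $d^4$ samples, $35/19$ with $d^6$ samples, and so on. We also show that testability has a price. For halfspaces and error $\opt+\eps$, it raises the sample complexity of efficient learning to a power of at least $4-o_\eps(1)$.
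\end{abstract}

\section{Introduction}

Efficient algorithms for learning with adversarial label noise need an assumption on the distribution of the examples, most often that it is the standard Gaussian $\normal=\normal(\vec 0,\vec I)$ on $\R^d$ \cite{ABL17,DKS18}. This assumption cannot be verified from a polynomial number of samples. Rubinfeld and Vasilyan therefore proposed that a learner should check whatever it needs from the data. For a distribution $D$ on $\R^d\times[q]$ and a class $\mathcal C$, write $\err(f)=\pr_{(\x,y)\sim D}[f(\x)\ne y]$ and $\opt=\inf_{f\in\mathcal C}\err(f)$.

\begin{definition}[Testable Learning \cite{RV23}]
A \emph{tester-learner} for $\mathcal C$ with error $R\cdot\opt+\eps$ and failure probability $\tau$ receives i.i.d.\ samples from an arbitrary $D$. It either rejects, or accepts and outputs a hypothesis $h$, subject to two requirements.
\begin{itemize}[nosep]
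\item (Completeness) If the $\x$-marginal of $D$ is $\normal$, it rejects with probability at most $\tau$.
\item (Soundness) For every $D$, it accepts with $\err(h)>R\cdot\opt+\eps$ with probability at most $\tau$.
\end{itemize}
\end{definition}

For halfspaces, moment matching achieves $R=1$ with complexity $d^{\widetilde O(1/\eps^2)}$ \cite{RV23,GKK23}. Diakonikolas, Kane, Kontonis, Liu and Zarifis \cite{DKKLZ23} obtained a constant ratio $R$ in time $\poly(d/\eps)$ for homogeneous halfspaces, by combining a weak tester-learner with soft localization; see also \cite{GKSV24}. Later work reached general halfspaces \cite{DKLZ24}, and then ratios $1+\gamma$ for multi-index models that satisfy suitable regularity conditions \cite{DKM26,DIKM26}. In these results a better ratio costs a higher power of $d$. They do not say which power is necessary, which classes can be handled at all, or whether any of the cost is due to testing. This leads to the following question:
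\begin{center}
{\em What is the best ratio that an efficient tester-learner can guarantee from $d^m$ samples?}
\end{center}
We answer it exactly for all affine-invariant multi-index classes, with lower bounds in the low-degree and Statistical Query (SQ) models.

\paragraph{Main Results}
A \emph{link family} is a nonempty set $\G$ of Borel functions $g:\R^K\to[q]$, $q\ge2$, that is closed under composition with invertible affine maps of $\R^K$. It defines the class $\mathcal C(\G)$ of functions $\x\mapsto g(\vec W\x)$ on $\R^d$, where $g\in\G$ and $\vec W\in\R^{K\times d}$ has rank $K$. No regularity is assumed. Examples include halfspaces, functions of $K$ halfspaces, $K$-dimensional convex sets, multiclass linear classifiers and neural networks of fixed size. The following quantity measures how well a concept can fit data whose low-degree moments are those of pure noise.

\begin{definition}[Critical Ratios]\label{def:beta}
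For an integer $m\ge0$, let $R_m=1/\beta_m$, where
\[
\beta_m=\inf\ \frac1{|T|-1}\sum_{c\in T}\ \pr_{\z\sim A_c}[g(\z)\ne c]\;.
\]
The infimum is over $g\in\G$, sets $T\subseteq[q]$ with $|T|\ge2$, and distributions $(A_c)_{c\in T}$ on $\R^K$ whose moments up to degree $2m$ equal those of the standard Gaussian.
\end{definition}

Taking $T=[q]$ and Gaussian $A_c$ shows that $\beta_m\le1$, so $\infty\ge R_0\ge R_1\ge\dots\ge1$. Throughout, $K,q,m,\gamma$ are constants. Hidden constants, including the degree of $\poly(1/\eps)$, may depend on them.

\begin{theorem}[Exact Tradeoff]\label{thm:main}
Let $m\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\gamma\in(0,1)$ there is an algorithm, depending only on $K,q,m,\gamma$, that uses $d^m\log(d/\tau)\,\poly(1/\eps)$ samples and $\poly(d^m,1/\eps,\log(1/\tau))$ time. For every link family $\G$ with $\beta_m>\gamma$, it is a tester-learner for $\mathcal C(\G)$ with error $\opt/(\beta_m-\gamma)+\eps$.
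\item For every link family $\G$ and every $1\le R<R_m$, there are a constant $\eps>0$ and a hypothesis testing problem with the following properties. Any tester-learner for $\mathcal C(\G)$ with error $R\cdot\opt+\eps$ and $\tau=1/4$ solves the problem, using $O(1)$ extra samples or one extra query. Tests of degree $\ell$ on $o(d^{m+1}/\ell^{K+m+1})$ samples have advantage $o(1)$. For all integers $1\le s\le\sqrt d$, SQ algorithms need $\Omega(2^s)$ queries or a query of tolerance $O((s/d)^{(m+1)/2})$.
\end{enumerate}
\end{theorem}

The two models are defined in Section~\ref{sec:lower}. Below, ``needs $n$ samples'' always refers to them, with polylogarithmic $\ell$ and $s$ and with tolerance $1/\sqrt n$. In this sense, when $R_m<R<R_{m-1}$ and $\eps$ is a small constant, the sample complexity of efficient testable learning is $\widetilde\Theta(d^m)$. The exponent is always an integer, and one algorithm attains it for all classes at once.

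Our second result identifies the classes for which the ratios are finite. Call $\G$ \emph{porous} if there is an $r>0$ such that every $g\in\G$ is constant on some axis-parallel cube of side $r$ inside $[0,1]^K$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
If $\G$ is porous, then $R_m\to1$. Hence for every $\gamma>0$ the class $\mathcal C(\G)$ has a $\poly(d/\eps)$-time tester-learner with error $(1+\gamma)\opt+\eps$. If $\G$ is not porous, then $R_m=\infty$ for all $m$, and no SQ tester-learner with $\poly(d)$ queries of tolerance $1/\poly(d)$ guarantees error $0.49$, even when $\opt=0$.
\end{theorem}

So the passage from weak to strong testable learning, carried out for halfspaces in \cite{DKKLZ23}, is possible for every link family: an efficient weak SQ tester-learner for noiseless labels already implies an approximation scheme for adversarial labels. All the examples above are porous, for the usual activations (Lemma~\ref{lem:examples}).

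For halfspaces we solve the moment problem. Let $w_n=\frac{2\cdot4\cdots(2n)}{3\cdot5\cdots(2n+1)}$, with $w_0=1$. Wallis' formula gives $w_n\sim\sqrt{\pi/(4n)}$.

\begin{theorem}[Halfspaces]\label{thm:halfspaces}
For general halfspaces, $R_{2n}=R_{2n+1}=1/(1-w_n)$ for all $n\ge0$. The resulting lower bounds hold already for homogeneous halfspaces.
\end{theorem}

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccc}
Samples (up to logarithms) & $d^2$ & $d^4$ & $d^6$ & $d^8$\\\hline
Optimal ratio & $3$ & $15/7$ & $35/19$ & $315/187$\\
Samples needed to beat it & $d^4$ & $d^6$ & $d^8$ & $d^{10}$
\end{tabular}
\end{center}

In particular, ratio $1+\gamma$ takes $d^{(\pi/2+o(1))/\gamma^2}$ samples. Sharp exponents also let us compare testable with ordinary agnostic learning. For halfspaces and error $\opt+\eps$, both were known to have complexity $d^{\widetilde\Theta(1/\eps^2)}$ \cite{GKK23,DKPZ21}, which left open whether testing costs anything.

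\begin{theorem}[The Price of Testability]\label{thm:price}
Consider learning halfspaces to error $\opt+\eps$ in $\poly(d)$ time, for constant $\eps$. For testable learning, $d^{(\pi/8+o(1))/\eps^2}$ samples are sufficient and needed. If the marginal is promised to be $\normal$, then $d^{(\pi/32+o(1))/\eps^2}$ samples suffice. Here $o(1)$ tends to $0$ with $\eps$.
\end{theorem}

We note the limits of these statements. Our hypotheses are improper, and we do not optimize the exponent of $1/\eps$. We do not decide the boundary cases $R=R_m$. When $R_m$ is finite, the hard instances have constant $\opt$, so a better ratio may be possible under the promise that $\opt$ is very small.

\paragraph{Closest Prior Work}
Diakonikolas, Kane and Ma \cite{DKM26} boost weak learners by recursively splitting space along directions of moment discrepancy. They obtain testable $(1+\gamma)$-approximations under known log-concave marginals, in time quasi-polynomial in $1/\eps$. Diakonikolas, Iakovidis, Kane and Ma \cite[Appendix F]{DIKM26} use a Gaussian partitioning primitive to obtain such approximations for well-behaved multi-index models, in time polynomial in the sample size. For functions of $K$ halfspaces their dependence on the dimension is $d^{\widetilde O(K^5/\gamma^4)}$. Thus the existence of approximation schemes for the standard examples is not new here. Neither is the idea of partitioning by moment discrepancy, of which Section~\ref{sec:localization} gives a self-contained version. Our contributions are the exact ratio at each exponent and its consequences.

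For ordinary agnostic learning of multi-index models, \cite{DIKZ25} characterize the exponent of $d$ up to constant factors, with exponential dependence on $1/\eps$. Sharp exponents were known for single-index models with a fixed stochastic link \cite{DPLB24}. The Christoffel function, used in Section~\ref{ssec:halfspaces}, also appears in the study of robust halfspace learning in \cite{Li26}.

\subsection{Overview of Techniques}

\paragraph{Certifying Error by Packing Noise}
Call a portion of the data a \emph{noise piece} if, after an affine change of coordinates, the labels in some set $T$ have equal mass $w$ and each has Gaussian moments up to degree $2m$. By Definition~\ref{def:beta}, every concept errs on mass at least $\beta_m(|T|-1)w$ of such a piece. We find a hypothesis $h$ together with a fractional packing of noise pieces into the data such that $\sum(|T|-1)w\approx\err(h)$. This certifies that $\opt$ is at least about $\beta_m\err(h)$, with no constant factor lost. The lower bound hides a single noise piece in a random subspace. The two bounds meet because the moments of degree $2m+1$ can always be corrected by a vanishing amount of distant mass.

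\paragraph{Finding the Packing in a Model}
We maintain an explicit model $p_c(\x)$ of the label probabilities, in the style of \cite{TTV09,HKRR18}. Slicing the vector $p(\x)$ into layers exposes portions of the model on which several labels are equally likely. Their weighted mass is exactly the Bayes error of the model, as in optimal hard-core lemmas \cite{Hol05,CDV24}. We then cut each layer into pieces with Gaussian moments, using the soft localization of \cite{DKS18,DKKLZ23}. A wrong moment yields a localization that raises the density of the layer. Since the density cannot exceed $1$, the process stops while the piece still has mass $\poly(\eps)$. All of this is computed in the model and uses no data.

\paragraph{Comparing the Model with the Data}
On each piece we compare $d^{2m}$ moments using only about $d^m$ samples. We arrange the moments in a matrix of side $O(d^m)$ and compare in spectral norm, which controls every direction. The estimate is reliable for every $D$. A failed comparison improves the model by an amount independent of $d$. On Gaussian data this can happen only $\poly(1/\eps)$ times, and we reject if it happens more often.

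\subsection{Preliminaries}

Expectations with no subscript of functions of $\x$, $\z$ or $\vec g$ are over standard Gaussians. For matrices, $\|\cdot\|$ is the spectral norm. Algorithms use real arithmetic and can sample Gaussians. We write $H_j$ for the orthonormal Hermite polynomials. If $X,Y$ are standard Gaussians with correlation $r$, then $\E[H_j(X)\mid Y]=r^jH_j(Y)$. The expression $H_j(\bv;\z)=\|\bv\|^jH_j(\bv\cdot\z/\|\bv\|)$ is a homogeneous polynomial of degree $j$ in $\bv$, and
\begin{equation}\label{eq:gen}
e^{\bv\cdot\z-\|\bv\|^2/2}=\sum_{j\ge0}H_j(\bv;\z)/\sqrt{j!}\;.
\end{equation}
By hypercontractivity, a polynomial $P$ of degree at most $m$ satisfies $\E[P^4]\le9^m\E[P^2]^2$.

\paragraph{Moment-Matching}
A distribution \emph{matches $k$ moments} if its moments up to degree $k$ are exactly those of the standard Gaussian.

\begin{lemma}[Repairing Moments]\label{lem:repair}
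Fix $K,k\ge1$ and $\zeta\in(0,1)$. All distributions below are on $\R^K$.
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
\item There is an $\eta>0$ with the following property. If $|\E_A[H_j(\bu\cdot\z)]|\le\eta$ for all unit $\bu$ and $1\le j\le k$, then $(1-\zeta)A+\zeta B$ matches $k$ moments for some finitely supported $B$.
\item There are $L>r>0$ such that any set meeting every axis-parallel cube of side $r$ in $[-L,L]^K$ carries a finitely supported distribution that matches $k$ moments.
\item If $k$ is even, every finitely supported $A$ that matches $k$ moments is within total variation distance $2\zeta$ of a finitely supported distribution that matches $k+1$ moments.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Psi(\z)$ be the vector of monomials of degrees $1$ to $k$, and let $\mu=\E[\Psi]$. A nonzero polynomial with Gaussian mean zero takes both signs, so $\mu$ is interior to the convex hull of $\Psi(\R^K)$. It is therefore interior to the convex hull of $\Psi(Z)$ for some finite set $Z$. It stays in the hull when the points of $Z$ are moved slightly, which gives (ii).

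The polynomials in (i) span all mean-zero polynomials of degree at most $k$, so $\|\E_A[\Psi]-\mu\|=O(\eta)$. For small $\eta$, the point $\mu-\frac{1-\zeta}\zeta(\E_A[\Psi]-\mu)$ thus equals $\E_B[\Psi]$ for some $B$ supported on $Z$. This gives (i).

For (iii), note that $k+1$ is odd, so every symmetric tensor of order $k+1$ is a finite sum $\sum_i\bv_i^{\otimes(k+1)}$. Write $\E[\z^{\otimes(k+1)}]-\E_A[\z^{\otimes(k+1)}]$ in this form. Put mass $t^{-(k+1)}$ at each point $t\bv_i$, and scale $A$ down to keep the total mass $1$. As $t\to\infty$, the added mass vanishes and all moments up to degree $k+1$ tend to their Gaussian values. Now apply (i) with $k+1$ in place of $k$.
\end{proof}

\section{Soft Localization of an Arbitrary Weight Function}\label{sec:localization}

A \emph{window} is a function $a(\x)=\exp(-\sum_i\ell_i(\x)^2)$ with finitely many affine functions $\ell_i$. Accepting $\x\sim\normal$ with probability $a(\x)$ produces a nondegenerate Gaussian $G_a$. Let $L_a$ be an invertible affine map that takes $G_a$ to $\normal$. If $b$ is another window, then $a'=a\cdot(b\circ L_a)$ is a window with $\E[a']=\E[a]\E[b]$, and $L_a$ takes $G_{a'}$ to $G_b$.

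In this section we fix an even $k\ge2$ and $\eta\in(0,1)$, and constants depend on both. We prove the following.

\begin{proposition}[Decomposition into Gaussian-like Pieces]\label{prop:decompose}
There are a constant $C\ge1$ and an algorithm with the following guarantee. Given $\alpha,\tau\in(0,1/2)$ and query access to $\rho:\R^d\to[0,1]$, it runs in time $\poly(d,1/\alpha,\log(1/\tau))$ and outputs a list of windows $a_1,a_2,\dots$. With probability at least $1-\tau$, the \emph{pieces} $\pi_i=\rho\,a_i\prod_{l<i}(1-a_l)$ satisfy $\E[\rho-\sum_i\pi_i]\le3\alpha$, $\E[\pi_i]\ge\alpha^C$, and
\begin{equation}\label{eq:piece}
\big|\E[\pi_i(\x)H_j(\bu\cdot L_{a_i}\x)]\big|\le\eta\E[\pi_i]\qquad\text{for all unit $\bu$ and }1\le j\le k\;.
\end{equation}
\end{proposition}

Note that $\sum_i\pi_i\le\rho$ pointwise. All estimates in this section are Monte Carlo averages taken to inverse-polynomial accuracy. ``Efficiently'' means in time $\poly(d,1/\alpha,\log(1/\tau))$ and with failure probability $\tau$. Define
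\[
\Delta(\rho,\bu)=\max_{1\le j\le k}\frac{|\E[\rho(\z)H_j(\bu\cdot\z)]|}{\E[\rho]}\;,\qquad\Delta(\rho)=\max_{\|\bu\|=1}\Delta(\rho,\bu)\;.
\]
We localize with the windows $b_{\bu,t}(\z)=\exp(-(\bu\cdot\z-\sqrt2\,t)^2/2)$, which have $\E[b_{\bu,t}]=2^{-1/2}e^{-t^2/2}$. Under $G_{b_{\bu,t}}$ the coordinate $\bu\cdot\z$ has law $\normal(t/\sqrt2,1/2)$, and the orthogonal coordinates are unchanged. We first show that a wrong moment gives a density increment.

\begin{lemma}[Density Increment]\label{lem:increment}
There is a constant $\delta>0$ such that, given a unit vector $\bu$ with $\Delta(\rho,\bu)\ge\eta/4$, where $\E[\rho]\ge\alpha$, one can efficiently find $t\in\R$ with $\E_{G_{b_{\bu,t}}}[\rho]\ge e^{\delta(1+t^2)/2}\E[\rho]$.
\end{lemma}
\begin{proof}
Let $F(t)=\E_{G_{b_{\bu,t}}}[\rho]/\E[\rho]$. If $t\sim\normal(0,1)$ and $\z\sim G_{b_{\bu,t}}$, then $\z\sim\normal$, and $\bu\cdot\z$ has correlation $1/\sqrt2$ with $t$. Hence $\E[F]=1$ and $\E[FH_j]=2^{-j/2}\E[\rho(\z) H_j(\bu\cdot\z)]/\E[\rho]$, which gives $\Var[F]\ge2^{-k}\eta^2/16$. Let $Y(t)=e^{\delta(1+t^2)}$. If $F\le Y$ everywhere, then
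\[
\Var[F]=\E[F(F-1)]\le\E[Y(Y-1)]=O(\delta)\;.
\]
For small enough $\delta$ this is false, so $F(t_0)>Y(t_0)$ for some $t_0$. Since $F\le1/\alpha$, we have $t_0^2\le\log(1/\alpha)/\delta$.

We can write $F(t)=\E_{g\sim\normal(0,1)}[\varphi((t+g)/\sqrt2)]$ with $0\le\varphi\le1/\alpha$. So $|F'(t)|=|\E_g[g\,\varphi((t+g)/\sqrt2)]|\le1/\alpha$. Rounding $t_0$ toward zero to a multiple of $\delta\alpha/8$ gives a grid point with $F\ge Y-\delta/8$. We estimate $F$ within $\delta/8$ at all grid points in the above range, and return one whose estimate is at least $Y-\delta/4$. There $F\ge Y-3\delta/8\ge\sqrt Y$, because $Y-\sqrt Y\ge\delta/2$.
\end{proof}

Finding $\bu$ means maximizing a polynomial over the sphere, which is hard in general. Here the polynomial is Lipschitz in a seminorm for which the unit ball has a net of size $\poly(1/\alpha)$. We sample from such a net by the Gaussian shift argument behind the dual Sudakov inequality \cite[Section 3.3]{LT91}.

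\begin{lemma}[Finding a Direction]\label{lem:direction}
If $\E[\rho]\ge\alpha$, one can efficiently compute a list of unit vectors such that, if $\Delta(\rho)\ge\eta$, some listed $\bv$ has $\Delta(\rho,\bv)\ge\Delta(\rho)/2$.
\end{lemma}
\begin{proof}
Let $\varphi=\rho+\alpha$ and $\bar\varphi(\z)=\E_{\vec g}[\varphi((\z+\vec g)/\sqrt2)]/\E[\varphi]$. Let $\mu$ be the distribution with density $\bar\varphi\le1/\alpha$ relative to $\normal$, and put
\[
\vec s(\z)=\frac{\nabla\bar\varphi(\z)}{\bar\varphi(\z)}=\frac{\E_{\vec g}[\vec g\,\varphi((\z+\vec g)/\sqrt2)]}{\E_{\vec g}[\varphi((\z+\vec g)/\sqrt2)]}\;,\qquad\|\bw\|_*=\big(\E_\mu[(\bw\cdot\vec s)^k]\big)^{1/k}\;.
\]
Each $\vec s(\z)$ is the mean of a distribution with density at most $2/\alpha$ relative to $\normal$. Jensen's inequality gives $e^{\|\vec s\|^2}\le(2/\alpha)e^{\|\vec s\|^2/2}$, so $\|\vec s\|\le S:=\sqrt{2\log(2/\alpha)}$ everywhere.

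\emph{Step 1: closeness in $\|\cdot\|_*$ suffices.} Let $P_j(\bv)=\E_\mu[H_j(\bv;\z)]$. For unit $\bv$ and $j\ge1$,
\begin{equation}\label{eq:Pj}
P_j(\bv)=\lambda\,2^{-j/2}\,\frac{\E[\rho(\z)H_j(\bv\cdot\z)]}{\E[\rho]}\;,\qquad\text{where }\lambda=\frac{\E[\rho]}{\E[\varphi]}\in[1/2,1]\;.
\end{equation}
By \eqref{eq:gen}, $\sum_jP_j(\bv)/\sqrt{j!}=\E[\bar\varphi(\z+\bv)]$. The gradient of the right side is $\E[\nabla\bar\varphi(\z+\bv)]=\E_\mu[\vec s(\z)e^{\bv\cdot\z-\|\bv\|^2/2}]$. Comparing homogeneous parts gives $\nabla P_j(\bv)=\sqrt j\,\E_\mu[\vec s(\z)H_{j-1}(\bv;\z)]$.

Suppose that $\Delta:=\Delta(\rho)\ge\eta$, and let $\|\bv\|\le1$ and $1\le j\le k$. Expanding $t^k$ in Hermite polynomials and using \eqref{eq:Pj} shows that $\E_\mu[(\bv\cdot\z)^k]=O(1+\Delta)=O(\Delta)$. Also $|H_{j-1}(\bv;\z)|=O(1+|\bv\cdot\z|^{k-1})$. H\"older's inequality with exponents $k$ and $k/(k-1)$ now gives $|\bw\cdot\nabla P_j(\bv)|\le C_1\Delta\|\bw\|_*$ for all $\bw$, where $C_1$ is a constant.

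Let $(\bu,j)$ attain $\Delta$, so that $|P_j(\bu)|\ge2^{-k/2-1}\Delta$. Put $\zeta=2^{-k/2-2}/C_1$. Every $\bv$ in the unit ball with $\|\bv-\bu\|_*\le\zeta$ has $|P_j(\bv)|\ge|P_j(\bu)|/2$. By homogeneity and \eqref{eq:Pj}, such a vector satisfies $\Delta(\rho,\bv/\|\bv\|)\ge\Delta/2$.

\emph{Step 2: an explicit seminorm.} We have $\|\bw\|_*^k=\E[(\bw\cdot\vec r(\z))^k]$, where $\vec r=\bar\varphi^{1/k}\vec s$. This vector has norm at most $S/\alpha$, and $\E[\|\vec r\|^k]\le S^k$. It can be estimated efficiently at any point, since the denominators above are at least $\alpha$. By estimating it at $n=\poly(1/\alpha,\log(1/\tau))$ Gaussian points, we obtain vectors $\vec r_i$ with
\[
\Big\|\frac1n\sum_i\vec r_i^{\otimes k}-\E[\vec r^{\otimes k}]\Big\|_F\le(\zeta/4)^k\qquad\text{and}\qquad\frac1n\sum_i\|\vec r_i\|^k\le2S^k\;.
\]
The seminorm $\|\bw\|_\circ=(\frac1n\sum_i(\bw\cdot\vec r_i)^k)^{1/k}$ then satisfies $\|\bw\|_*\le\|\bw\|_\circ+\zeta\|\bw\|/4$. So it suffices to find $\bv$ in the unit ball with $\|\bv-\bu\|_\circ\le\zeta/2$.

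\emph{Step 3: guessing.} Draw $\xi\sim\normal(\vec 0,\sigma^2\vec I)$ with $\sigma=\zeta/(32\sqrt kS)$. Then $\E[\|\xi\|_\circ]\le2\sigma\sqrt kS=\zeta/16$, so the symmetric set $Q=\{\bw:\|\bw\|_\circ\le\zeta/8\}$ has probability at least $1/2$. By symmetry,
\[
\pr[\xi\in\bu+Q]=e^{-1/(2\sigma^2)}\E\big[\one\{\xi\in Q\}\cosh(\bu\cdot\xi/\sigma^2)\big]\ge\tfrac12e^{-1/(2\sigma^2)}=\alpha^{O(1)}\;.
\]
Minimize the convex function $\|\bv-\xi\|_\circ$ over the unit ball to within $\zeta/4$, by projected subgradient descent. If $\xi\in\bu+Q$, the result has $\|\bv-\bu\|_\circ\le3\zeta/8+\zeta/8=\zeta/2$. We repeat this $\alpha^{-O(1)}\log(1/\tau)$ times and list the nonzero results, normalized.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decompose}]
Estimate $\E[\rho]$ within $\alpha$. If the estimate is at most $2\alpha$, stop. Otherwise $\E[\rho]\ge\alpha$, and we extract one piece as follows.

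Start with $a=1$, and write $\rho_a=\rho\circ L_a^{-1}$, so that $\E[\rho_a]=\E_{G_a}[\rho]$. Apply Lemma~\ref{lem:direction} to $\rho_a$, and estimate $\Delta(\rho_a,\bv)$ within $\eta/8$ for each listed $\bv$. If all estimates are below $3\eta/8$, then $\Delta(\rho_a)<\eta$. This is \eqref{eq:piece} for $\pi=\rho a$, and we output $a$. Otherwise we have a $\bv$ with $\Delta(\rho_a,\bv)\ge\eta/4$. We obtain $t$ from Lemma~\ref{lem:increment}, replace $a$ by $a\cdot(b_{\bv,t}\circ L_a)$, and repeat.

A step with parameter $t$ multiplies $\E[\rho_a]\in[\alpha,1]$ by at least $e^{\delta(1+t^2)/2}$. Hence the parameters satisfy $\sum_l(1+t_l^2)/2\le\log(1/\alpha)/\delta$. This bounds the number of steps, and it shows that the final window has
\[
\E[a]=\prod_l2^{-1/2}e^{-t_l^2/2}\ge\alpha^{1/\delta}\;.
\]
Thus $\E[\pi]=\E[a]\E[\rho_a]\ge\alpha^C$ with $C=1+1/\delta$. Now replace $\rho$ by $\rho(1-a)$ and start again. At most $\alpha^{-C}$ pieces are extracted, and a union bound over all calls completes the proof.
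\end{proof}

\section{The Optimal Tester-Learner}

In this section we prove Theorem~\ref{thm:main}(a). Section~\ref{ssec:checks} describes the checks that compare a model with the data, and shows that passing them certifies the ratio. Section~\ref{ssec:alg} finds a model that passes.

We set the parameters as follows. Let $k=2m$. Choose $\eta\le\gamma/2$ so that Lemma~\ref{lem:repair}(i), with $\zeta=\gamma/4$, applies to moment error $4\eta$. Let $\alpha=\eps/(6q2^q)$ and $\theta=c_0\alpha^C$, where $C$ is from Proposition~\ref{prop:decompose} and $c_0\le1/13$ is a sufficiently small constant. Let $N=\binom{d+m}m$ and $B=9^mN/\theta^2$.

\subsection{From Spectral Checks to 0-1 Error}\label{ssec:checks}

A \emph{model} is a tuple $p$ of functions $p_1,\dots,p_q:\R^d\to[0,1]$, which need not sum to $1$. Its hypothesis is $h(\x)=\arg\max_cp_c(\x)$, with ties broken by index. For nonempty $T\subseteq[q]$, define the \emph{layer}
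\[
\lambda_T(\x)=\Big(\min_{c\in T}p_c(\x)-\max_{c\notin T}p_c(\x)\Big)_+\;,
\]
where an empty maximum is $0$. This is the length of the set of $t>0$ for which $\{c:p_c(\x)>t\}=T$. Therefore
\begin{equation}\label{eq:layers}
\sum_{T\ni c}\lambda_T=p_c\;,\qquad\sum_T(|T|-1)\lambda_T=\sum_cp_c-\max_cp_c=\sum_cp_c\one\{h\ne c\}\;.
\end{equation}

A \emph{check} is a triple $(c,\psi,\Phi)$ consisting of a label, a weight $\psi:\R^d\to[0,1]$, and a vector-valued function $\Phi$. The checks of a model are of two kinds.
\begin{enumerate}[leftmargin=*]
\item For each label $c$, there is the scalar check $(c,\one\{h\ne c\},1)$.
\item Decompose each layer $\lambda_T$ with $|T|\ge2$ using Proposition~\ref{prop:decompose}. For a piece $\pi$ with window $a$, let $\Phi(\x)\in\R^N$ list the orthonormal $d$-variate Hermite polynomials of degree at most $m$, evaluated at $L_a\x$. For each $c\in T$ there is the check $(c,\psi_{\pi,c},\Phi)$, where
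\[
\psi_{\pi,c}=\frac\pi{p_c}\,\one\{\|\Phi\|^2\le B\}\qquad(\text{with }0/0=0)\;.
\]
\end{enumerate}
Since $\pi\le\lambda_Ta\le p_ca$, we have $\psi_{\pi,c}\le a$. Moreover, the measure $a\,\normal$ is at most $G_a$. So every check satisfies, for all unit vectors $\bw$,
\begin{equation}\label{eq:check}
\psi\|\Phi\|^2\le B\;,\qquad\E[\psi\,(\bw\cdot\Phi)^2]\le1\;,\qquad\E[\psi\,(\bw\cdot\Phi)^4]\le9^m\;.
\end{equation}
A check compares the matrices
\[
\vec M=\E_{(\x,y)\sim D}[\one\{y=c\}\,\psi\,\Phi\Phi^\top]\qquad\text{and}\qquad\vec M'=\E_{\x\sim\normal}[p_c\,\psi\,\Phi\Phi^\top]\;.
\]

\begin{lemma}[Certificate]\label{lem:certificate}
Let $D$ be arbitrary. Suppose that the decompositions satisfy the conclusion of Proposition~\ref{prop:decompose}, and that $\|\vec M-\vec M'\|\le13\theta$ for every check. Then for every link family with $\beta_m>\gamma$ and every $f\in\mathcal C(\G)$,
\[
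\err(f)\ge(\beta_m-\gamma)(\err(h)-\eps)\;.
\]
\end{lemma}
\begin{proof}
Fix a piece $\pi$ of $\lambda_T$, with window $a$. Define measures $\nu$ and $(\nu_c)_{c\in T}$ on $\R^d$ by
\[
\int F\,d\nu=\E[\pi(\x)F(L_a\x)]\;,\qquad\int F\,d\nu_c=\E_D[\one\{y=c\}\psi_{\pi,c}(\x)F(L_a\x)]\;.
\]
By Markov's inequality, $\pr_{G_a}[\|\Phi\|^2>B]\le N/B$. Cauchy--Schwarz and hypercontractivity then give, for unit $\bw$,
\begin{equation}\label{eq:trunc}
\E\big[\pi\,(\bw\cdot\Phi)^2\,\one\{\|\Phi\|^2>B\}\big]\le(9^mN/B)^{1/2}=\theta\;.
\end{equation}
Hence $\|\vec M-\E[\pi\Phi\Phi^\top]\|\le14\theta$. In other words, $|\int PQ\,d(\nu_c-\nu)|\le14\theta$ for all polynomials $P,Q$ of degree at most $m$ and unit Gaussian norm.

For unit $\bu$ and $0\le j\le2m$, the polynomial $H_j(\bu\cdot\z)$ is a combination of products $(\bu\cdot\z)^i(\bu\cdot\z)^l$ with $i,l\le m$ and with coefficients $O(1)$. So, for $c_0$ small enough,
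\[
\Big|\int H_j(\bu\cdot\z)\,d(\nu_c-\nu)\Big|=O(\theta)\le\eta\alpha^C\le\eta\E[\pi]\;.
\]
The case $j=0$ shows that $\nu_c$ has mass at least $(1-\eta)\E[\pi]$. Together with \eqref{eq:piece}, the other cases show that the normalized measure $\bar\nu_c$ has $|\E_{\bar\nu_c}[H_j(\bu\cdot\z)]|\le2\eta/(1-\eta)\le4\eta$ for $1\le j\le 2m$.

By affine invariance, $f(L_a^{-1}\z)=g(\vec U\z)$ for some $g\in\G$ and some $\vec U$ with orthonormal rows. Let $A_c$ be the law of $\vec U\z$ under $\bar\nu_c$. By Lemma~\ref{lem:repair}(i), it is within total variation distance $\gamma/4$ of a distribution that matches $2m$ moments. Definition~\ref{def:beta} gives
\[
\sum_{c\in T}\pr_{A_c}[g\ne c]\ge(|T|-1)\beta_m-|T|\gamma/4\ge(|T|-1)(\beta_m-\gamma/2)\;.
\]
Multiplying by the masses and using $\eta\le\gamma/2$, we obtain
\[
\sum_{c\in T}\E_D\big[\one\{y=c\}\,\psi_{\pi,c}(\x)\,\one\{f(\x)\ne c\}\big]\ge(\beta_m-\gamma)(|T|-1)\E[\pi]\;.
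\]

Now sum over all layers and pieces. For each $c$, the weights $\psi_{\pi,c}$ add up to at most $1$, by the first identity in \eqref{eq:layers}. So the left sides add up to at most $\err(f)$. For the right sides, the second identity and the scalar checks give
\[
\sum_{T,\pi}(|T|-1)\E[\pi]\ge\sum_c\E[p_c\one\{h\ne c\}]-3q2^q\alpha\ge\err(h)-13q\theta-\eps/2\ge\err(h)-\eps\;.\qedhere
\]
\end{proof}

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}(a)}\label{ssec:alg}

The next fact is the matrix Chernoff bound \cite[Theorem 1.1]{Tro12}, applied to the matrices $(\vec M+\vec I)^{-1/2}(\vec X+\vec I)(\vec M+\vec I)^{-1/2}$. These have mean $\vec I$ and norm at most $B+1$.

\begin{fact}\label{fact:chernoff}
Let $\vec X$ be a random $N\times N$ matrix with $0\preceq\vec X\preceq B\vec I$ and mean $\vec M$, where $B\ge1$. With probability at least $1-\tau'$, the average $\widehat{\vec M}$ of $n=O(B\theta^{-2}\log(2N/\tau'))$ independent copies satisfies $-\theta(\vec M+\vec I)\preceq\widehat{\vec M}-\vec M\preceq\theta(\vec M+\vec I)$.
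\end{fact}

We use this value of $n$, with $\tau'=\tau/\poly(1/\eps)$. We run Proposition~\ref{prop:decompose} with the same failure probability, and reject if it exceeds its bound on time or on the number of pieces.

\begin{center}
\fbox{\parbox{6in}{
{\bf Input:} Sample access to $D$; parameters $\eps,\tau$.\\
{\bf Output:} A hypothesis $h$, or a report that the $\x$-marginal of $D$ is not $\normal$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Set $p_c=0$ for all $c\in[q]$.
\item Repeat $\lceil9^m/\theta^2\rceil$ times:
\begin{enumerate}[nosep]
\item Compute the checks of the model $p$.
\item Draw $n$ fresh samples from $D$ and $n$ points from $\normal$. For each check, form the empirical versions $\widehat{\vec M},\widehat{\vec M}'$ of $\vec M,\vec M'$.
\item If $\|\widehat{\vec M}-\widehat{\vec M}'\|\le8\theta$ for every check, accept and return $h=\arg\max_cp_c$.
\item Otherwise take a violated check $(c,\psi,\Phi)$, a unit vector $\bw$ and a sign $\sigma$ with $\sigma\bw^\top(\widehat{\vec M}-\widehat{\vec M}')\bw>8\theta$. Let $\varphi=\sigma\psi\,(\bw\cdot\Phi)^2$. Replace $p_c$ by $p_c+9^{-m}\theta\varphi$, clipped to $[0,1]$.
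\end{enumerate}
\item Reject.
\end{enumerate}}}

\medskip
Algorithm 1: Testable Learning by Packing Noise
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
There are $\poly(1/\eps)$ decompositions and checks in total, and each check is fixed before its samples are drawn. So with probability at least $1-\tau$, all decompositions succeed and all estimates satisfy Fact~\ref{fact:chernoff}. Assume this. By \eqref{eq:check} we have $\|\vec M'\|\le1$, and hence $\|\widehat{\vec M}'-\vec M'\|\le2\theta$.

\emph{Soundness.} Suppose that the algorithm accepts. Every check of the last round has $\|\widehat{\vec M}\|\le1+10\theta$. Since $(1-\theta)(\vec M+\vec I)\preceq\widehat{\vec M}+\vec I$ and $\theta\le1/13$, we get $\|\vec M+\vec I\|\le3$. Therefore $\|\widehat{\vec M}-\vec M\|\le3\theta$ and $\|\vec M-\vec M'\|\le13\theta$. Lemma~\ref{lem:certificate} gives $\err(h)\le\opt/(\beta_m-\gamma)+\eps$.

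\emph{Completeness.} Suppose that the marginal is $\normal$, and let $p_c^*(\x)=\pr[y=c\mid\x]$. Now \eqref{eq:check} also gives $\|\vec M\|\le1$, so $\|\widehat{\vec M}-\vec M\|\le2\theta$. Every update therefore has
\[
\E[(p_c^*-p_c)\varphi]=\sigma\bw^\top(\vec M-\vec M')\bw\ge4\theta\qquad\text{and}\qquad\E[\varphi^2]\le9^m\;.
\]
Clipping only moves $p_c$ closer to $p_c^*$. So the potential $\sum_c\E[(p_c^*-p_c)^2]$ drops by at least $(8-1)9^{-m}\theta^2$ per update. It starts at most $1$ and is nonnegative, so the algorithm accepts before the loop ends.

\emph{Complexity.} There are $\poly(1/\eps)$ rounds, each using $n=d^m\log(d/\tau)\poly(1/\eps)$ samples. The value $\varphi(\x)$ is determined by the value of the current model at the same point $\x$, a list of windows, and one polynomial of degree $m$. So we can evaluate the model at $\x$ in polynomial time by replaying the updates in order. This provides the query access required by Proposition~\ref{prop:decompose}, and it evaluates $h$.
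\end{proof}

\section{The Matching Lower Bound}\label{sec:lower}

We use the hidden-subspace construction of \cite{DKS17}. Our hidden distributions are discrete, a case also treated in \cite{DKRS23}; we give a direct proof with the sharp exponent. We include a low-degree bound because SQ tolerance can misjudge the sample size of spectral methods \cite{DH21}.

Fix $T\subseteq[q]$ and finitely supported distributions $(A_c)_{c\in T}$ on $\R^K$. Constants in this section may depend on them, and $d$ is sufficiently large. Under the null distribution $D_0$, the label $y$ is uniform in $T$ and independent of $\x\sim\normal$. For $\vec V\in\R^{K\times d}$ with orthonormal rows, $D_{\vec V}$ has $y$ uniform in $T$ and
\[
\x=\vec V^\top\z+(\vec I-\vec V^\top\vec V)\vec g\;,\qquad\z\sim A_y\;,\quad\vec g\sim\normal\;.
\]
The testing problem is to distinguish $D_0$ from $D_{\vec V}$, for a uniformly random $\vec V$, with success probability $2/3$ in each case.

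A \emph{test of degree $\ell$} is a function $F$ of $n$ labeled samples that, for each fixed sequence of labels, is a polynomial of degree at most $\ell$ in the examples \cite{KWB19}. Its \emph{advantage} is the difference of its means in the two cases, divided by its standard deviation under the null. An \emph{SQ algorithm} sees $D$ only by asking for $\E_D[\phi]$, for functions $\phi$ with values in $[-1,1]$. Each answer is correct up to a specified tolerance.

\begin{proposition}\label{prop:lower}
If every $A_c$ matches $2m+1$ moments, this testing problem satisfies the low-degree and SQ lower bounds of Theorem~\ref{thm:main}(b).
\end{proposition}
\begin{proof}
Let $H_J$ be the multivariate orthonormal Hermite polynomial with multi-index $J$. Define
\[
\chi_j(\vec V,\vec V')=\frac1{|T|}\sum_{c\in T}\sum_{|J|=j}\E_{D_{\vec V}}[H_J\mid y=c]\E_{D_{\vec V'}}[H_J\mid y=c]\;.
\]
Let $\vec A_{c,j}$ be the symmetric tensor with $\langle\vec A_{c,j},\bv^{\otimes j}\rangle=\E_{A_c}[H_j(\bv;\z)]$. By \eqref{eq:gen}, the corresponding tensor of $D_{\vec V}$ given $y=c$ is $(\vec V^\top)^{\otimes j}\vec A_{c,j}$. The inner sum above is the inner product of two such tensors.

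We have $\vec A_{c,j}=0$ for $1\le j\le2m+1$. Cram\'er's inequality $|H_j(t)|\le1.1\,e^{t^2/4}$ gives $\|\vec A_{c,j}\|_F^2=\sum_{|J|=j}\E_{A_c}[H_J]^2=O(j^{K-1})$ for all $j\ge1$. With $\sigma=\|\vec V\vec V'^\top\|$, it follows that
\begin{equation}\label{eq:chi}
\chi_j=0\ \text{ for }1\le j\le2m+1\;,\qquad|\chi_j|=O(j^{K-1}\sigma^j)\ \text{ for }j\ge2m+2\;.
\end{equation}
Let $\vec V,\vec V'$ be independent and uniform. Each entry of $\vec V\vec V'^\top$ is distributed as a coordinate of a random unit vector. Bounding $\sigma$ by the Frobenius norm gives, for all integers $r\ge1$,
\begin{equation}\label{eq:sigma}
\E[\sigma^{2r}]\le(2K^2r/d)^r\;.
\end{equation}

\emph{Low-degree tests.} An orthonormal basis of $L^2(D_0)$ consists of the constant $1$, some mean-zero functions of $y$, and the functions $|T|^{1/2}\one\{y=c\}H_J(\x)$ with $J\ne0$. The functions of $y$ also have mean zero under every $D_{\vec V}$. The best squared advantage is the sum of the squared planted means of the nonconstant products of basis functions with total degree at most $\ell$. A product that contributes has $t\le\ell$ nonconstant factors, each of degree between $1$ and $\ell$. By \eqref{eq:chi} and \eqref{eq:sigma}, the sum is at most
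\[
\sum_{t=1}^\ell\binom nt\E\Big[\Big(\sum_{j=1}^\ell\chi_j\Big)^t\Big]\le\sum_{t=1}^\ell O(n\ell^K)^t\,\E[\sigma^{(2m+2)t}]\le\sum_{t\ge1}O\Big(\frac{n\,\ell^{K+m+1}}{d^{m+1}}\Big)^t=o(1)\;.
\]

\emph{SQ algorithms.} We follow the average-correlation method of \cite{FGRVX17}. By \eqref{eq:chi},
\[
X:=\sum_{j\ge1}|\chi_j|=O\big(\sigma^{2m+2}(1-\sigma^2)^{-K}\big)\;.
\]
We have $1-\sigma^2\ge\det(\vec I-\vec V'\vec V^\top\vec V\vec V'^\top)$. This determinant has Wilks' distribution: it is distributed as a product of independent $\mathrm{Beta}(\frac{d-K-i+1}2,\frac K2)$ variables, $1\le i\le K$ \cite[Section 8.4]{And03}. The moment of order $-r$ of a $\mathrm{Beta}(a,b)$ variable is $\prod_{l=1}^r\frac{a+b-l}{a-l}$, which is at most $2^r$ when $r\le a-b$. With \eqref{eq:sigma} and Cauchy--Schwarz, this gives $\E[X^s]^{1/s}\le C_2(s/d)^{m+1}$ for all $s\le\sqrt d$, where $C_2$ is a constant.

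Let $\mathcal E$ be any set of matrices $\vec V$ with probability at least $2^{-s}$, and let $D_{\mathcal E}$ be the average of $D_{\vec V}$ over $\mathcal E$. By H\"older's inequality, the sum of the squared means under $D_{\mathcal E}$ of the nonconstant basis functions is
\[
\sum_{j\ge1}\E[\chi_j\mid\vec V,\vec V'\in\mathcal E]\le\pr[\mathcal E]^{-2/s}\E[X^s]^{1/s}\le4C_2(s/d)^{m+1}=:\kappa^2\;.
\]
So these means are the coefficients of a function in $L^2(D_0)$. That function is the density of $D_{\mathcal E}$, because a signed measure with finite exponential moments is determined by its moments. Hence $|\E_{D_{\mathcal E}}[\phi]-\E_{D_0}[\phi]|\le\kappa$ for every query $\phi$.

Applying this to the sets on which $\E_{D_{\vec V}}[\phi]-\E_{D_0}[\phi]$ is above $\kappa$ or below $-\kappa$, we see that each has probability less than $2^{-s}$. Suppose that an algorithm makes at most $2^s/10$ queries, all of tolerance at least $\kappa$. With probability at least $4/5$ over $\vec V$, the exact answers for $D_0$ are valid for $D_{\vec V}$. So the algorithm cannot succeed with probability $2/3$ in both cases.
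\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $g,T,(A_c)$ in Definition~\ref{def:beta} with value less than $1/R$. The mean of a random vector lies in the convex hull of its range. Applying this to $\one\{g\ne c\}$ together with the monomials of degree at most $2m$, we may take each $A_c$ finitely supported. By Lemma~\ref{lem:repair}(iii), we may further assume that each $A_c$ matches $2m+1$ moments, with the same $g$ and with value $b<1/R$. Proposition~\ref{prop:lower} now applies.

Let $e_0=1-1/|T|\ge1/2$ and $\eps=(1-Rb)/8$. Under $D_0$, the tester-learner accepts with probability at least $3/4$, and every hypothesis has error at least $e_0$. Under $D_{\vec V}$, the concept $g(\vec V\x)$ has error $be_0$. So with probability at least $3/4$, the tester-learner rejects or returns $h$ with $\err(h)\le Rbe_0+\eps\le e_0-3\eps$. Estimating $\err(h)$ within $\eps$ distinguishes the two cases.
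\end{proof}

\section{Evaluating the Critical Ratios}

\subsection{The Dichotomy: Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that $\G$ is porous with parameter $r$, and let $b=\lceil2/r\rceil$. By affine invariance, whenever a cube is cut into $b^K$ equal subcubes, each $g\in\G$ is constant on one of them. Subdivide $[-L,L]^K$ in this way $n$ times. The cells on which $g$ is not constant have total volume at most $(2L)^K(1-b^{-K})^n$. So for every $\zeta>0$ there is one finite grid such that each $g\in\G$ is constant on open cells of total Gaussian mass at least $1-\zeta$.

Convergence of all moments to those of a Gaussian implies weak convergence. Hence, for $m$ large enough, every $A$ that matches $2m$ moments has $\sum_Q|A(Q)-\normal(Q)|\le\zeta$, where $Q$ ranges over the open cells. A cell on which $g$ is constant is misclassified for at least $|T|-1$ labels of $T$. Therefore
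\[
\sum_{c\in T}\pr_{A_c}[g\ne c]\ge(|T|-1)(1-\zeta)-|T|\zeta\ge(|T|-1)(1-3\zeta)\;.
\]
Thus $\beta_m\to1$, and Theorem~\ref{thm:main}(a) gives the approximation scheme.

Now suppose that $\G$ is not porous, and fix $m$. We claim that, for some $g\in\G$ and $c\ne c'$, both $g^{-1}(c)$ and $g^{-1}(c')$ carry finitely supported distributions that match $2m+1$ moments. If not, take $L,r$ from Lemma~\ref{lem:repair}(ii). For all $g$ and $c\ne c'$, some cube of side $r$ in $[-L,L]^K$ then misses one of the two labels. By affine invariance, every cube on which $g$ takes at least two values contains a cube, smaller by the factor $r/(2L)$, on which it takes fewer values. Repeating this at most $q-1$ times shows that $\G$ is porous, a contradiction.

The claim gives $\beta_m=0$, and an instance of Proposition~\ref{prop:lower} with $|T|=2$ and $\opt=0$. As in the proof of Theorem~\ref{thm:main}(b), a tester-learner with error $0.49$ solves it. Taking $s=\lfloor\sqrt d\rfloor$ and letting $m$ be an arbitrarily large constant completes the proof.
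\end{proof}

\begin{lemma}[Porous Families]\label{lem:examples}
The following link families are porous:
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
\item indicators of convex sets;
\item arbitrary functions of a bounded number of members of a porous family;
\item any family definable in an o-minimal expansion of the real field. By \cite{Wil96}, this includes classifiers computed by a fixed architecture with ReLU, sigmoid, tanh or softmax units.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Cut the unit cube into $3^K$ subcubes. A convex set either misses a corner subcube, or meets all of them and then contains the central one.

(ii) Pass to nested subcubes, making one member constant at a time.

(iii) We use standard facts from \cite[Chapters 4 and 6]{vdD98}. If the family is not porous, definable choice gives a definable curve $(g_t)_{0<t<1}$ such that $g_t$ is nonconstant on every cube of side $t$ in $[0,1]^K$. Let $Z$ be the set of pairs $(\z,t)$ such that $g_t$ is discontinuous at $\z$. Its fibers have dimension less than $K$, so $\dim Z\le K$, and hence $\dim(\overline Z\setminus Z)<K$. But $\overline Z\setminus Z$ contains $[0,1]^K\times\{0\}$, a contradiction.
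\end{proof}

\subsection{Halfspaces: Proof of Theorem~\ref{thm:halfspaces}}\label{ssec:halfspaces}

Here $K=1$, the labels are $\pm1$, and $\G$ consists of the functions $\sign(az+b)$ with $a\ne0$. Let $\Lambda_m(t)=\sum_{j=0}^mH_j(t)^2$ be the reciprocal of the Christoffel function.

\begin{fact}[Chebyshev--Markov--Stieltjes Inequalities and Gauss Quadrature \cite{Akh65}]\label{fact:cms}
If $A,A'$ are distributions on $\R$ that match $2m$ moments, then $A((-\infty,t])-A'((-\infty,t))\le1/\Lambda_m(t)$ for every $t$. The measure with mass $1/\Lambda_m(t)$ at each zero $t$ of $H_{m+1}$ is a distribution that matches $2m+1$ moments.
\end{fact}

\begin{lemma}\label{lem:christoffel}
For all $n\ge0$ and $t\in\R$, we have $\Lambda_{2n}(t)\ge\Lambda_{2n}(0)=1/w_n$.
\end{lemma}
\begin{proof}
Write $H=H_{2n+1}$ and $\Lambda=\Lambda_{2n}$. The Christoffel--Darboux formula gives $\Lambda=(H')^2-HH''$. Since $H$ is odd,
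\[
\Lambda(0)=H'(0)^2=\frac{(1\cdot3\cdots(2n+1))^2}{(2n+1)!}=\frac1{w_n}\;.
\]
The equation $H''=tH'-(2n+1)H$ gives $\Lambda'=t\Lambda-HH'=-H^2\cdot(tH'/H)'$ away from the zeros of $H$. If $t_1,\dots,t_n$ are the positive zeros, then $tH'/H=1+\sum_i2t^2/(t^2-t_i^2)$. For $t>0$ this function is nonincreasing between its poles. So $\Lambda'\ge0$ on $(0,\infty)$, and $\Lambda$ is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
If $A_\pm$ match $4n$ moments, Fact~\ref{fact:cms} and Lemma~\ref{lem:christoffel} give
\[
\pr_{A_+}[g\ne1]+\pr_{A_-}[g\ne-1]=1-\Big(\pr_{A_+}[g=1]-\pr_{A_-}[g=1]\Big)\ge1-w_n\;.
\]
So $\beta_{2n+1}\ge\beta_{2n}\ge1-w_n$.

For the reverse inequality, let $Q$ be the quadrature distribution on the zeros of $H_{2n+1}$. It is symmetric, has mass $w_n$ at $0$, and matches $4n+1$ moments. Since $\E_Q[H_{2n+1}^2]=0$, its moment of degree $4n+2$ falls short of the Gaussian one by some $\kappa>0$. Mix in the uniform distribution on $\{\pm t\}$ with weight $\kappa t^{-(4n+2)}$. As $t\to\infty$, the first $4n+2$ moments tend to their Gaussian values.

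For large $t$, translate this mixture very slightly to the right to get $A_+$, and very slightly to the left to get $A_-$. Repair both using Lemma~\ref{lem:repair}(i). The function $g=\sign$ then has error arbitrarily close to $(1-w_n)/2$ on each. Hence $\beta_{2n+1}\le1-w_n$. The hard instances built from this $g$ use only homogeneous halfspaces.
\end{proof}

\subsection{The Price of Testability: Proof of Theorem~\ref{thm:price}}

For ordinary learning we combine potential-based agnostic boosting \cite{KK09} with our spectral checks. The relevant quantity is
\[
E_m=\sup_{t\in\R}\ \min_{\deg P\le2m}\ \E_{z\sim\normal(0,1)}\big[|\sign(z-t)-P(z)|\big]\;.
\]

\begin{lemma}\label{lem:ordinary}
Fix $m\ge1$ and $\zeta>0$. If the marginal is $\normal$, halfspaces can be learned to error $\opt+E_m/2+\zeta$, with probability $0.99$, from $O(d^m\log d)$ samples in polynomial time.
\end{lemma}
\begin{proof}
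Let $\theta$ be a small constant. Take $\Phi$ and $B$ as in Section~\ref{ssec:checks}, for the window $a=1$, and let $\psi=\one\{\|\Phi\|^2\le B\}$. Let $\omega(t)=\min(1,e^{-t})$ and $\ell(t)=\int_t^\infty\omega$, so that $\ell'$ is $1$-Lipschitz. Maintain a function $F$, initially $0$, and put $h=\sign(F)$ and $r=y\,\omega(yF(\x))\in[-1,1]$.

In each round, estimate $\E_D[rh]$ and $\E_D[r\psi\Phi\Phi^\top]$ within $4\theta$. For the matrix, apply Fact~\ref{fact:chernoff} to the positive and negative parts of $r$. If either estimate has norm above $8\theta$, we obtain a function $\varphi=\pm h$ or $\varphi=\pm\psi\,(\bw\cdot\Phi)^2$ with $\E_D[r\varphi]\ge4\theta$ and $\E[\varphi^2]\le9^m$. Adding $9^{-m}\theta\varphi$ to $F$ lowers $\E_D[\ell(yF)]$ by at least $3\cdot9^{-m}\theta^2$. This potential starts at $1$ and is nonnegative, so the process stops after $O(1)$ rounds. By \eqref{eq:trunc}, at the end $|\E_D[rh]|$ and $\|\E_D[r\Phi\Phi^\top]\|$ are $O(\theta)$.

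Let $f=\sign(\bu\cdot\x-t)$ with $\|\bu\|=1$, and let $P$ be the best approximation in the definition of $E_m$. Since $\E[|P|]\le2$, the coefficients of $P$ are $O(1)$, and so $|\E_D[rP(\bu\cdot\x)]|=O(\theta)$. We have $ry=1$ whenever $h\ne y$, and $ry\in[0,1]$ always. Therefore
\[
2(\err(h)-\err(f))\le\E_D[r(f-h)]\le E_m+O(\theta)\;.\qedhere
\]
\end{proof}

\begin{fact}[\cite{Vaa85}]\label{fact:vaaler}
There is a smooth $G:\R\to\R$ with $\int_\R|G-\sign|=1$ such that $G'(z)=\int_{-\pi}^\pi e^{i\xi z}\kappa(\xi)\,d\xi$ for a bounded function $\kappa$.
\end{fact}

\begin{lemma}\label{lem:l1}
As $m\to\infty$, we have $E_m\le(1+o(1))\sqrt{\pi/(8m)}$.
\end{lemma}
\begin{proof}
Fix $\zeta\in(0,1/2)$. Let $v=1/2+\zeta$, define $W>0$ by $vW^2=(1-\zeta)2m$, and put $G_t(z)=G(W(z-t)/\pi)$. The Gaussian density is at most $(2\pi)^{-1/2}$, so $\E[|G_t(z)-\sign(z-t)|]\le\sqrt{\pi/2}\,/W$.

We expand $G_t$ in the Hermite basis of $L^2(\normal(0,v))$. In this basis, the squared absolute values of the coefficients of $e^{i\xi z}$ are the probabilities of the Poisson law with mean $v\xi^2$. The derivative $G_t'$ is an integral of such exponentials with $|\xi|\le W$, against a measure of total variation $O(W)$. So its part of degree at least $2m$ has norm at most
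\[
O(W)\,\pr[\mathrm{Poisson}((1-\zeta)2m)\ge2m]^{1/2}=e^{-\Omega_\zeta(m)}\;,
\]
uniformly in $t$. Differentiation multiplies the coefficient of degree $j\ge1$ by $\sqrt{j/v}\ge1$. Hence the part of $G_t$ of degree above $2m$ is no larger.

Since $v>1/2$, the density of $\normal(0,1)$ relative to $\normal(0,v)$ is square integrable. By Cauchy--Schwarz, $G_t$ is therefore within $e^{-\Omega_\zeta(m)}$ of a polynomial of degree $2m$ in $L^1(\normal(0,1))$. Finally, $W/\sqrt m\to2$ as $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $n\ge1$, and suppose first that $\eps>w_n/2$. Run Algorithm 1 with $m=2n$, setting both $\gamma$ and its accuracy parameter to a small constant $\zeta$. If it accepts, return the better of $h$ and $-h$ on a validation sample. The error $e$ of the result satisfies $e\le1/2+\zeta$ and $\opt\ge(1-w_n-\zeta)(e-2\zeta)$. So $e-\opt\le w_n/2+O(\zeta)\le\eps$, and we have used $O(d^{2n}\log d)$ samples.

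Suppose next that $\eps<w_n/2$. Since $\beta_{2n+1}=1-w_n$, the proof of Theorem~\ref{thm:main}(b) with $m=2n+1$ gives planted instances with $\opt+\eps<1/2$. A tester-learner distinguishes them from the null, so it needs $\widetilde\Omega(d^{2n+2})$ samples. As $w_n/2\sim\sqrt{\pi/(16n)}$, the exponent for testable learning is $(\pi/8+o(1))/\eps^2$.

For ordinary learning, Lemmas~\ref{lem:ordinary} and~\ref{lem:l1} give excess error $(1+o(1))\sqrt{\pi/(32m)}$ from $O(d^m\log d)$ samples. So $m=(\pi/32+o(1))/\eps^2$ suffices.
\end{proof}

\end{document}
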